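\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Existence of a naive mean squared error estimator that is second-order unbiased for all bounded targets in small-area estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fitted posterior distribution gives a predictor of every function of a small-area parameter, and its variance gives a naive estimator of the mean squared error (MSE). Adjusted likelihoods and matching priors can make this estimator second-order unbiased for a target chosen in advance. We determine when a single distribution can do so uniformly over all measurable targets bounded by one.
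For regular parametric two-level models with a complete sampling family, we show that one index $\lambda$ of the model decides the question. A consistent distribution with this property exists if and only if $\lambda$ vanishes, and it can then be chosen without second-order loss of efficiency. The index vanishes for normal and Poisson data, but not in the beta-binomial and logit-normal models. If $N$ possibly dependent draws are combined by Rubin's formula, and $m/N$ has a finite limit as the number of areas $m$ grows, the property is attainable if and only if that limit is at least the supremum of $\lambda$.
For the unbalanced Fay--Herriot model with positive model variance, we give a solution in closed form. Its naive MSE estimator is strictly positive and has bias $O(m^{-3/2})$ for all nonconstant targets of at most exponential growth. In this model, no adjusted-likelihood or hierarchical Bayes posterior that estimates the parameters at the usual rate has the property.
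\end{abstract}

{\bf Keywords}, Adjusted maximum-likelihood method; Empirical best prediction; Fay--Herriot model; Mean squared error; Multiple imputation.

\section{Introduction}

The quantity published for a small area is often a nonlinear function $\phi(\theta_i)$ of the parameter $\theta_i$ that is modelled. It may be a back-transformed mean, the shortfall from a poverty line, or the indicator that a threshold is exceeded. We call such a function a {\it target}. Once a posterior distribution has been fitted, any user can predict any target by its posterior mean and attach its posterior variance as the naive estimator of the mean squared error (MSE). This estimator generally has a bias of order $m^{-1}$, where $m$ is the number of areas. The accepted standard in small-area estimation is second-order unbiasedness, that is, a bias of order $o(m^{-1})$; see Rao and Rao (2026) for a recent review.

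The usual remedy is a separate bias correction for each target. Analytical corrections are available for linear targets (Prasad and Rao, 1990; Datta and Lahiri, 2000; Das et al., 2004) and for exponential targets (Slud and Maiti, 2006), and resampling corrections for more general ones (Jiang et al., 2002; Hall and Maiti, 2006; Jiang and Torabi, 2020). Lahiri and Maiti (2006) preserved nonnegativity by tilting the parameter estimate, with a tilt that depends on the target.

Hirose (2016) proposed to keep the naive formula and change the fit instead. In the Fay--Herriot model, she showed that the likelihood adjustment factor $(A+D_i)^2$ makes the naive MSE estimator of the empirical best linear unbiased predictor (EBLUP) second-order unbiased. The matching prior of Datta et al.\ (2005) and the adjustment of Hirose and Lahiri (2018) are in the same spirit. So is the modified imputation of Kim (2004), which removes the bias of Rubin's variance formula in linear regression. These constructions are designed for linear targets.

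The main attraction of a naive estimator, however, is that the same fit serves every target. We therefore ask: can one fitted distribution make the naive MSE estimator second-order unbiased for all targets at once? Section 2 shows that adjusting the likelihood or the prior of the Fay--Herriot model cannot achieve this. Section 3 gives our main result, a necessary and sufficient condition for existence in regular two-level models with a complete sampling family. The same theorem finds how many simulated draws can be released while Rubin's formula remains second-order unbiased for all bounded targets. Section 4 gives a closed-form solution for the Fay--Herriot model.

Our constructions correct a plug-in density by a small term that leaves the parametric family. This device is familiar from predictive inference, where it serves other criteria (Barndorff-Nielsen and Cox, 1996; Komaki, 1996). The conditions and the proofs are collected in the appendix.

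\section{The uncertainty of the empirical best predictor under the Fay--Herriot model}

The model of Fay and Herriot (1979) is
\[
y_i\mid\theta_i\stackrel{ind}{\sim}N(\theta_i,D_i),\qquad
\theta_i\stackrel{ind}{\sim}N(x_i'\beta,A),\qquad i=1,\ldots,m,
\]
with known $D_i$ and unknown $\psi=(\beta,A)$. Put $X=(x_1,\ldots,x_m)'$ and $V={\rm diag}(A+D_1,\ldots,A+D_m)$. For a given area $i$, write $\theta=\theta_i$, $\mu=x_i'\beta$ and $B_i=D_i/(A+D_i)$. The posterior density $p_{\mu,A}(\theta|y_i)$ is normal with mean $\theta^B=(1-B_i)y_i+B_i\mu$ and variance $g_{1i}(A)=AB_i$. The best predictor of a target is
\[
K\phi=K_{\mu,A}\phi=\int\phi(\theta)\,p_{\mu,A}(\theta|y_i)\,d\theta ,
\]
and the empirical best predictor (EBP) is $K_{\hat\mu,\hat A}\phi$. For $\phi(\theta)=\theta$ this is the EBLUP. With the residual maximum-likelihood (REML) estimator $\hat A_{RE}$, its MSE is $g_{1i}+g_{2i}+g_{3i}+o(m^{-1})$, where
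\[
g_{2i}=B_i^2x_i'(X'V^{-1}X)^{-1}x_i,\qquad g_{3i}=\frac{2B_i^2}{(A+D_i)\tr V^{-2}}
\]
(Datta and Lahiri, 2000).

By a {\it predictive distribution} we mean any probability distribution $Q$ for $\theta$ computed from the data, possibly with the help of independent random numbers. It supplies the predictor $Q\phi=\int\phi\,dQ$ and the naive MSE estimator
\[
\Var_Q\phi=Q(\phi^2)-(Q\phi)^2 .
\]
Given $y_i$, the parameter $\theta$ is independent of $Q$. Hence
$MSE(\phi)\equiv E[Q\phi-\phi(\theta)]^2=E[(Q\phi)^2-2Q\phi\,K\phi+K(\phi^2)]$, and we have the exact identity
\begin{align}
E[\Var_Q\phi]-MSE(\phi)=E[Q(\phi^2)-K(\phi^2)]-2E[Q\phi\,(Q\phi-K\phi)].\label{bias}
\end{align}

Many standard predictive distributions have the form
\begin{align}
Q=\int p_{\mu',A'}(\,\cdot\,|y_i)\,\Xi(d\mu',dA'),\label{mix}
\end{align}
where $\Xi$ is a data-dependent distribution on $\mathbb{R}\times[0,\infty)$. An adjusted or tilted estimator corresponds to a point mass. The hierarchical Bayes method takes $\Xi$ to be the posterior of the parameters, and Laird and Louis (1987) take a bootstrap distribution. Four bounded targets are enough to rule out this class.

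\begin{thm}\label{th1}
Assume R1--R3. Let $Q$ have the form (\ref{mix}), with
\[
E\int\{(\mu'-\mu)^4+(A'-A)^4\}\,d\Xi=O(m^{-2})
\]
locally uniformly in $\psi$. Then for at least one of the targets $\cos\theta$, $\sin\theta$, $\cos2\theta$, $\sin2\theta$, the bias (\ref{bias}) is not $o(m^{-1})$ locally uniformly in $\psi$.
\end{thm}

\section{General condition for second-order unbiasedness for all bounded targets}

We now consider a general two-level model. The area of interest has a parameter $\theta$ in an open Euclidean set $\Theta$, and data $y$. Their joint density is $f_\psi(y)p_\psi(\theta|y)$, where $\psi$ belongs to an open Euclidean set $\Psi$. The data from the other areas are independent of $(\theta,y)$ and carry information $mI(\psi)$ to first order. A fixed group of areas may be treated as one area. Let $K\phi=K_\psi\phi=E_\psi[\phi(\theta)|y]$, let $\nabla$ denote the gradient in $\psi$, and put
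\[
g_1(\phi)=E[\Var(\phi(\theta)|y)],\qquad G(\phi)=E[(\nabla K\phi)'I^{-1}(\nabla K\phi)].
\]
Under Conditions A1 and A4, the EBP has MSE $g_1(\phi)+G(\phi)/m+o(m^{-1})$ for bounded $\phi$. Thus $G/m$ corresponds to $g_{2i}+g_{3i}$.

A predictive distribution may be released as $N\ge2$ simulated values of $\theta$, which need not be independent. We then call their empirical distribution $Q$ an {\it $N$-point} predictive distribution. Rubin's (1987) formula estimates the MSE of $Q\phi$ by $1+N^{-1}$ times the sample variance of the $N$ values of $\phi$, that is, by
\[
\hat M(\phi)=\frac{N+1}{N-1}\Var_Q\phi .
\]
The value $N=\infty$ stands for an unrestricted $Q$ together with the naive estimator $\hat M(\phi)=\Var_Q\phi$.

Let $\Bias(\phi)=E[\hat M(\phi)]-MSE(\phi)$, and let $\Phi$ be the class of measurable targets with $|\phi|\le1$. We call a sequence of predictive distributions {\it universal} if
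\[
\sup_{\psi\in C}\,\sup_{\phi\in\Phi}|\Bias(\phi)|=o(m^{-1})\qquad\text{for every compact }C\subset\Psi .
\]
We call it {\it consistent} if $E_\psi|Q\phi-K_\psi\phi|\to0$ for each $\psi\in\Psi$ and $\phi\in\Phi$.

Existence is governed by the targets whose best predictor is identically zero. Let $\cN_\psi$ be the space of bounded $\phi$ with $K_\psi\phi=0$ almost surely, and define
\[
\lambda(\psi)=\sup\left\{\frac{G(\phi)}{E[\phi(\theta)^2]}:\ \phi\in\cN_\psi,\ E[\phi(\theta)^2]>0\right\},
\]
with $\lambda(\psi)=0$ if there is no such $\phi$.

\begin{thm}\label{th2}
Assume Conditions A1--A4. Either let $N=\infty$ and $\tau=0$, or let $N=N_m$ be finite with $m/N_m\to\tau\in[0,\infty)$.
\begin{description}
\item[(i)] A consistent and universal sequence of $N$-point predictive distributions exists if and only if
\begin{align}
\lambda(\psi)\le\tau\qquad\text{for all }\psi\in\Psi.\label{thr}
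\end{align}
\item[(ii)] Under (\ref{thr}), the sequence can be chosen so that, uniformly in $\phi\in\Phi$ and locally uniformly in $\psi$,
\[
G(\phi)+o(1)\le m\{MSE(\phi)-g_1(\phi)\}\le G(\phi)+\tau g_1(\phi)+o(1).
\]
\item[(iii)] When $N=\infty$, the sequence in (ii) can be chosen to have strictly positive densities. Then $\hat M(\phi)>0$ unless $\phi$ is constant almost everywhere.
\end{description}
\end{thm}

For the naive estimator, (\ref{thr}) says that $K_\psi\phi=0$ must imply $\nabla K_\psi\phi=0$. When this holds, Part (ii) shows that the predictor has the same MSE as the EBP to second order. When it fails, Rubin's factor can still compensate, provided that the number of draws is asymptotically at most $m/\sup\lambda$. The next result shows that both situations occur in standard models.

\begin{col}\label{c1}
Assume Conditions A1, A3 and A4, and let $\psi$ enter only through the prior density $\pi_\psi$ of $\theta$.
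\begin{description}
\item[(i)] Suppose that $y|\theta\sim N(\theta,D)$ or $y|\theta\sim{\rm Poisson}(n\theta)$, with known $D$ or $n$. Whatever the prior family, $\lambda\equiv0$, and a consistent universal sequence with $N=\infty$ exists.
\item[(ii)] Suppose that $y|\theta\sim{\rm Binomial}(n,\theta)$ with fixed $n$, and that $\pi_\psi$ is the two-parameter beta or logit-normal family. Then $0<\lambda(\psi)<\infty$, and no consistent universal sequence with $N=\infty$ exists.
\item[(iii)] Suppose that the area has no sample, that $\theta\sim N(\mu,A)$, and that the other areas follow the Fay--Herriot model with common mean $\mu$ and $D_j=D$. Then $\lambda=(1+D/A)^2$. On $\Psi=\mathbb{R}\times(A_0,\infty)$ with $A_0>0$, condition (\ref{thr}) becomes
\[
\lim\frac{N}{m}\le\left(\frac{A_0}{A_0+D}\right)^2 .
\]
\end{description}
\end{col}

\section{Second-order unbiased naive MSE estimator in closed form}

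The construction behind Theorem \ref{th2} is not explicit. For the Fay--Herriot model we now give a formula, which also covers unbounded targets. It uses one fit for all areas: $\hat A=\max(\hat A_{RE},m^{-1})$, and $\hat\mu=x_i'\hat\beta$ with $\hat\beta$ the generalized least squares estimator at $\hat A$.

Let $H_1(t)=t$, $H_2(t)=t^2-1$, $H_3(t)=t^3-3t$ and $H_4(t)=t^4-6t^2+3$. Put
\begin{gather*}
s=A+D_i,\qquad k=\frac{D_i}{A},\qquad z=\frac{y_i-\mu}{\sqrt s},\qquad \epsilon=\frac{\theta-\theta^B}{\sqrt{g_{1i}}},\\
\alpha=\frac{x_i'(X'V^{-1}X)^{-1}x_i}{s},\qquad \nu=\frac{2}{s^2\tr V^{-2}} .
\end{gather*}
Define $\gamma=\sum_{j=1}^4c_jk^{j/2}H_j(\epsilon)$, where
\begin{align}
c_1&=-\alpha(1+k)z-\nu\left\{\tfrac12(1+k)^2H_3(z)+kz\right\},&
c_3&=-\tfrac12\nu(1-k)z,\notag\\
c_2&=\tfrac12\alpha+\nu\left\{1-\tfrac14(k^2-2k-1)H_2(z)\right\},&
c_4&=-\tfrac38\nu .\label{cj}
\end{align}
Let $\hat\gamma$ be $\gamma$ evaluated at $(\hat\mu,\hat A)$, and let $\hat\gamma^c=\max\{-\frac12,\min(\frac12,\hat\gamma)\}$. Our predictive distribution $Q_i$ has the density
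\begin{align}
q_i(\theta)\propto p_{\hat\mu,\hat A}(\theta|y_i)\{1+\hat\gamma^c(\theta)\}.\label{Qi}
\end{align}
The adjustment factor thus multiplies the posterior of $\theta$ rather than the likelihood of $A$. One can sample from $Q_i$ by rejection from the plug-in normal posterior, with acceptance probability at least $1/3$.

\begin{thm}\label{th3}
Assume R1--R3, and fix $\kappa>0$ and a compact set $C\subset\mathbb{R}^p\times(0,\infty)$. Uniformly in $i\le m$, in $\psi\in C$ and in measurable $\phi$ with $|\phi(\theta)|\le e^{\kappa|\theta|}$, we have
\begin{description}
\item[(i)] $E[\Var_{Q_i}\phi]=E[Q_i\phi-\phi(\theta_i)]^2+O(m^{-3/2})$;
\item[(ii)] $E[Q_i\phi-\phi(\theta_i)]^2=E[K_{\hat\mu,\hat A}\phi-\phi(\theta_i)]^2+O(m^{-3/2})$;
\item[(iii)] $E[Q_i\phi-\phi(\theta_i)]=O(m^{-3/2})$;
\item[(iv)] $\Var_{Q_i}\phi>0$ for every data set with $m>p$, unless $\phi$ is constant almost everywhere.
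\end{description}
\end{thm}

No smoothness of the target is needed. For $\phi(\theta)=\theta$, the relations $\alpha kg_{1i}=g_{2i}$ and $\nu kg_{1i}=g_{3i}$ give
\[
\Var_{Q_i}\theta=g_{1i}+g_{2i}+2g_{3i}\left\{1-\tfrac14(k^2-2k-1)H_2(z)\right\}+O_p(m^{-2}),
\]
with the right-hand side evaluated at $(\hat\mu,\hat A)$. This is the estimator of Datta and Lahiri (2000), plus an area-specific term whose mean is zero to second order.

\section{Conclusion}

We have characterized the regular two-level models with a complete sampling family in which one consistent predictive distribution yields second-order unbiased naive MSE estimators uniformly over bounded targets. The same index gives the sharp limit on the number of draws for Rubin's formula. In the Fay--Herriot model, the explicit adjustment (\ref{Qi}) replaces the separate corrections for linear, exponential and discontinuous targets.

The results assume a correctly specified model, and they do not cover targets such as ranks that involve all $m$ areas. The constants in Theorem \ref{th3} are not uniform as $A\to0$, and we have not examined the accuracy of (\ref{Qi}) for small $m$.

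\appendix
\def\thesection{Appendix \Alph{section}}
\def\thesubsection{\Alph{section}.\arabic{subsection}}

\section{Conditions}

\subsection*{Regularity Conditions}
For the Fay--Herriot model we use the following standard conditions, as in Hirose (2016).
\begin{description}
\item[R1] ${\rm rank}(X)=p$ is fixed.
\item[R2] The $x_i$ are uniformly bounded, and $\max_ix_i'(X'X)^{-1}x_i=O(m^{-1})$.
\item[R3] The $D_i$ lie in a fixed compact subset of $(0,\infty)$, and $A>0$.
\end{description}

\subsection*{Conditions A}
In the general model, $y$ takes values in a Borel subset of a Euclidean space with a $\sigma$-finite measure $dy$, and $d\theta$ is Lebesgue measure. The law of $(\theta,y)$ does not depend on $m$.
\begin{description}
\item[A1] The densities $f_\psi$ and $p_\psi$ are positive. As functions of $\psi$, the first is continuous and the second is twice continuously differentiable. Each point of $\Psi$ is the centre of a closed ball $U\subset\Psi$ such that
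\[
\int\Omega(y)^2\sup_Uf_\psi(y)\,dy<\infty,\quad\text{where}\quad
\Omega(y)=\int\sup_U\left(p_\psi+|\nabla p_\psi|+|\nabla^2p_\psi|\right)d\theta .
\]
\item[A2] The sampling family is complete: if $E_\psi[a(y)^2]<\infty$ and $E_\psi[a(y)|\theta]=0$ almost surely, then $a(y)=0$ almost surely.
\item[A3] The data of the other areas are locally asymptotically normal. That is, under each $\psi$, the log-likelihood ratio of $\psi+h/\sqrt m$ to $\psi$ is $h'S_m-\frac12h'I(\psi)h+o_p(1)$, where $S_m$ converges in law to $N(0,I(\psi))$. The matrix $I(\psi)$ is positive definite and continuous.
\item[A4] There are an estimator $\hat\psi\in\Psi$ based on the other areas and a continuous function $b(\psi)$ such that $\Delta=\hat\psi-\psi$ satisfies, for each $\delta>0$ and locally uniformly in $\psi$,
\[
m\Pr(|\Delta|>\delta)\to0,\quad mE[\Delta;|\Delta|\le\delta]\to b(\psi),\quad mE[\Delta\Delta';|\Delta|\le\delta]\to I(\psi)^{-1}.
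\]
\end{description}
Condition A4 is the usual bias and variance expansion of an efficient estimator. Completeness and local asymptotic normality are used only to prove the necessity of (\ref{thr}).

\section{Proofs}

\subsection{Proof of Theorem \ref{th1}}

Let $\phi_t(\theta)=e^{{\rm i}t\theta}$. We have $|K\phi_t|^2=e^{-t^2g_{1i}(A)}$ and
\[
Z_t\equiv\frac{Q\phi_t}{K\phi_t}=\int\exp({\rm i}t\delta-t^2w/2)\,d\Xi ,
\]
where $\delta$ and $w$ are the changes in the posterior mean and variance when $(\mu,A)$ is replaced by $(\mu',A')$. For a constant $c$,
\[
|w|\le\min(D_i,|A'-A|),\qquad|\delta|\le|\mu'-\mu|+c|A'-A||y_i-\mu| .
\]
H\"older's inequality therefore gives $E\int(|\delta|+|w|)^3d\Xi=O(m^{-3/2})$.

Add (\ref{bias}) for $\cos t\theta$ and $\sin t\theta$. The first terms cancel because $\cos^2+\sin^2=1$, and the sum is
\[
-2e^{-t^2g_{1i}(A)}\,E\left[{\rm Re}(Z_t-1)+|Z_t-1|^2\right].
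\]
By Taylor expansion, the last expectation is $u_mt^2+v_mt^4+O(m^{-3/2})$ for fixed $t$, where $u_m$ does not depend on $t$ and
\[
v_m=\tfrac18E\int w^2d\Xi+\tfrac14E\Big(\int w\,d\Xi\Big)^2 .
\]
If all four biases were $o(m^{-1})$ locally uniformly, the equations for $t=1$ and $t=2$ would give $v_m=o(m^{-1})$ locally uniformly. The statistic $\int g_{1i}(A')d\Xi$ would then estimate $g_{1i}(A)$ with MSE $o(m^{-1})$ at both $A$ and $A+m^{-1/2}$. Since $g_{1i}'=B_i^2$ is bounded away from zero, it would distinguish these two values with error probabilities tending to zero. This is impossible, because the Kullback--Leibler divergence between the two laws of the data is bounded. \qed

\subsection{Proof of Theorem \ref{th2}: necessity}

By (\ref{bias}), which also holds in the general model,
\begin{align}
\Bias(\phi)=E[Q(\phi^2)-K(\phi^2)]-2E[Q\phi(Q\phi-K\phi)]+\frac{2}{N-1}E[\Var_Q\phi].\label{biasN}
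\end{align}
The following lemma shows that the first term cannot offset the other two for all targets. Expressions in $N$ take their limiting values when $N=\infty$.

\begin{lem}\label{l1}
Fix $m$ and $\psi$, and let $\varepsilon=\sup_{\Phi}|\Bias(\phi)|$. For every $\phi\in\Phi$,
\[
\left|E[Q\phi(Q\phi-K\phi)]-\frac{E[\Var_Q\phi]}{N-1}\right|\le\frac32\,\varepsilon .
\]
\end{lem}

\begin{proof}
Let $r_n(\theta)$ take independent, symmetric values $\pm1$ on the dyadic cubes of side $2^{-n}$. Then $\phi r_n\in\Phi$ and $(\phi r_n)^2=\phi^2$. For probability measures $Q_1$ and $Q_2$, the average of $Q_1(\phi r_n)Q_2(\phi r_n)$ over the signs is
\[
\iint\phi(\theta)\phi(\theta')1\{\theta,\theta'\text{ lie in the same cube}\}\,dQ_1\,dQ_2 .
\]
As $n\to\infty$, this tends to $\sum_\theta Q_1\{\theta\}Q_2\{\theta\}\phi(\theta)^2$. The true posterior has no atoms. Averaging (\ref{biasN}) for $\phi r_n$ and letting $n\to\infty$, we obtain
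\[
\left|E[Q(\phi^2)-K(\phi^2)]-\omega(\phi)\right|\le\varepsilon,
\]
where
\[
\omega(\phi)=\frac{2N}{N-1}\,E\sum_\theta Q\{\theta\}\left(Q\{\theta\}-N^{-1}\right)\phi(\theta)^2 .
\]
Every atom has mass at least $N^{-1}$, so $0\le\omega(\phi)\le\omega(1)$. The case $\phi=1$ gives $\omega(1)\le\varepsilon$. Hence $|E[Q(\phi^2)-K(\phi^2)]|\le2\varepsilon$, and the lemma follows from (\ref{biasN}).
\end{proof}

Suppose that $Q$ is consistent and universal. Fix $\psi$ and $\phi\in\cN_\psi\cap\Phi$. For a fixed vector $h$, let $E_m$ and $K_m$ refer to $\psi+h/\sqrt m$, while $E$ and $K$ refer to $\psi$. By A1, the expansion in A3 remains valid when $y$ and the random numbers are added to the data. In particular, the two sequences of laws are contiguous.

Put $Z_m=\sqrt m\,Q\phi$ and $k_m=\sqrt m\,K_m\phi$. Since $K\phi=0$, we have $|k_m|\le|h|\Omega(y)$ for large $m$, and $k_m\to h'\nabla K\phi$. Lemma \ref{l1} gives
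\[
E_m[Z_m(Z_m-k_m)]=\frac{m}{N-1}E_m[\Var_Q\phi]+o(1).
\]
It follows that $E_mZ_m^2=O(1)$. For $h=0$, consistency gives
\begin{align}
EZ_m^2\to\tau g_1(\phi)=\tau E[\phi(\theta)^2].\label{EZ}
\end{align}

We next show that $Z_m$ must be locally unbiased. By Lemma \ref{l1}, the quadratic form $\chi\mapsto E_m[Q\chi(Q\chi-K_m\chi)]$ is $O(m^{-1})$ uniformly on $\Phi$. Polarizing and multiplying by $\sqrt m$, we get, for every bounded $\chi$,
\[
E_m[Z_m(Q\chi-K_m\chi)]+E_m[Q\chi\,(Z_m-k_m)]\to0 .
\]
By consistency, contiguity and boundedness, $Q\chi-K\chi$ and $K_m\chi-K\chi$ tend to zero in mean square under $E_m$. Thus $E_m[K\chi\,(Z_m-k_m)]\to0$.

A function $a(y)$ orthogonal to all $K\chi$ satisfies $E[a(y)|\theta]=0$. By A2, the functions $K\chi$ are therefore dense in $L^2(f_\psi)$. For bounded $a$ we also have $E_m(a-K\chi)^2\to E(a-K\chi)^2$. The Cauchy--Schwarz inequality and dominated convergence now yield
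\begin{align}
E_m[a(y)Z_m]\to h'E[a(y)\nabla K\phi]\qquad\text{for every bounded }a.\label{unb}
\end{align}

Choose a subsequence along which $(y,S_m,Z_m)$ converges in law under $\psi$ to $(y,S,Z)$. Here $S\sim N(0,I)$ is independent of $y$, and $EZ^2\le\tau E[\phi(\theta)^2]$ by (\ref{EZ}). Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) states that the limit law under $\psi+h/\sqrt m$ is this law reweighted by $\exp(h'S-h'Ih/2)$. Since $E_mZ_m^2=O(1)$, first moments converge too. So (\ref{unb}) gives
\[
E\left[a(y)Z\exp(h'S-h'Ih/2)\right]=h'E[a(y)\nabla K\phi]
\]
for all $h$ and all bounded continuous $a$. Differentiation at $h=0$ shows that $E[ZS|y]=\nabla K\phi$. The Cauchy--Schwarz inequality then gives $E[Z^2|y]\ge(\nabla K\phi)'I^{-1}(\nabla K\phi)$. Therefore $G(\phi)\le EZ^2\le\tau E[\phi(\theta)^2]$, which is (\ref{thr}). \qed

\subsection{Proof of Theorem \ref{th2}: sufficiency, (ii) and (iii)}

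We define a class of constructions and find their limiting bias. We then make this limit small at each fixed $\psi$, and finally patch the constructions together.

\medskip\noindent{\it Step 1: the constructions.}
A {\it scheme} consists of bounded measurable functions $\gamma,\rho_1,\ldots,\rho_L$ of $(\theta,y)$ and a finite partition $\cP$ of $\Theta$ into sets of positive measure. For any such function $u$, write $u^\psi=u-\int u\,p_\psi\,d\theta$. With independent symmetric signs $\xi_l$, put
\[
q=p_{\hat\psi}\Big(1+m^{-1/2}\sum_{l=1}^L\xi_l\rho_l^{\hat\psi}+m^{-1}\gamma^{\hat\psi}\Big).
\]
For all large $m$ this is a strictly positive density. If $N=\infty$, let $Q$ have density $q$.

If $N<\infty$, use systematic sampling to allocate counts $N_F$ to the cells $F\in\cP$. The counts sum to $N$ and satisfy $E[N_F|q]=Nq(F)$ and $|N_F-Nq(F)|\le1$. Draw $N_F$ independent values from $q$ restricted to $F$, and let $Q$ be the empirical distribution of all the draws. For $\phi\in\Phi$,
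\begin{align}
E[Q\phi|q]=\int\phi q,\qquad\Var(Q\phi|q)=\frac1N\min_c\int(\phi-c)^2q+O(N^{-2}),\label{strat}
\end{align}
where $c$ ranges over the functions in $\Phi$ that are constant on each cell. The minimum is $4$-Lipschitz in $q\in L^1$.

\medskip\noindent{\it Step 2: the limiting bias.}
Let $\psi$ lie in the ball concentric with $U$ of half the radius, and let $\delta$ be small. On $\{|\Delta|\le\delta\}$,
\[
\int\left|p_{\hat\psi}-p_\psi-\Delta'\nabla p_\psi-\tfrac12\Delta'\nabla^2p_\psi\Delta\right|d\theta\le|\Delta|^2\Omega_\delta(y),
\]
where, by A1, $\Omega_\delta\le\Omega$ and $\Omega_\delta\to0$ as $\delta\to0$. On the same event,
\[
(K_{\hat\psi}\phi-K\phi)^2=(\Delta'\nabla K\phi)^2+O(|\Delta|^3\Omega^2).
\]
The complement has probability $o(m^{-1})$, and $\Delta$ is independent of $y$. Apply A4 and (\ref{strat}), letting $m\to\infty$ and then $\delta\to0$. We find that $mf_\psi E[q-p_\psi|y]$ converges in $L^1(d\theta\,dy)$ to
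\[
\Gamma=f_\psi(\bar p_\psi+p_\psi\gamma^\psi),\qquad\text{where}\quad\bar p_\psi=b'\nabla p_\psi+\tfrac12\tr(I^{-1}\nabla^2p_\psi),
\]
and that
\[
mE(Q\phi-K\phi)^2\to\mathcal R_\psi(\phi)=G(\phi)+\sum_lE\big[\{K(\phi\rho_l^\psi)\}^2\big]+\tau g_\cP(\phi).
\]
Here $g_\cP(\phi)$ is the expected conditional variance of $\phi(\theta)$ given $y$ and the cell containing $\theta$. In particular $E[\Var_Q\phi]\to g_1(\phi)$, and (\ref{biasN}) gives
\begin{align}
m\Bias(\phi)\to\mathcal B_\psi(\phi)=\Lambda_\Gamma(\phi)-2\mathcal R_\psi(\phi)+2\tau g_1(\phi),\label{lim}
\end{align}
where
\[
\Lambda_\Gamma(\phi)=\iint\{\phi(\theta)^2-2\phi(\theta)K\phi(y)\}\,\Gamma(\theta,y)\,d\theta\,dy .
\]
These limits are uniform on $\Phi$ and locally uniform in $\psi$. By A1 and dominated convergence, $\mathcal B_\psi(\phi)$, $\mathcal R_\psi(\phi)$, $G(\phi)$ and $g_1(\phi)$ are continuous in $\psi$, uniformly on $\Phi$.

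We may also select one of finitely many schemes at random, with probabilities $w_j(\hat\psi)$ for continuous functions $w_j$. The leading term $p_{\hat\psi}$ is common to all schemes. The same calculation therefore shows that the limits are the $w_j(\psi)$-weighted averages of the individual limits.

\medskip\noindent{\it Step 3: the choice of $\gamma$.}
In Steps 3 and 4, $\psi$ is fixed and $\lambda(\psi)\le\tau$. The symbol $\approx$ means that the error, uniformly on $\Phi$, can be made as small as we wish by the choice being made, with earlier choices held fixed.

Let $L_0$ be the space of $e\in L^1(d\theta)$ with $\int e=0$, and write $e(\phi)=\int\phi e$. Let $\cH$ be the Hilbert space of square-integrable $u(\theta,y)$ with $E[u|y]=0$. Put $\phi^\circ=\phi-K\phi\in\cH$, so that $\|\phi^\circ\|^2=g_1(\phi)$. For $u\in\cH$ we have
\begin{align}
\langle\phi^\circ,u\rangle=e(\phi),\qquad\text{with}\quad e=\int u\,pf\,dy\in L_0.\label{rep}
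\end{align}

Each component $v$ of $I^{-1/2}\nabla p$ defines a square-integrable map $y\mapsto v(\cdot,y)$ into the separable Banach space $L_0$. Such a map is approximated in mean square by its averages over the cells $Y$ of a suitable finite partition of the sample space. List the functions $\Pr(Y)^{-1/2}\int_Yvf\,dy$, over all $v$ and all cells of positive probability, as $e_1,\ldots,e_J\in L_0$. Then
\begin{align}
\sum_je_j(\phi)^2\le G(\phi),\qquad\sum_je_j(\phi)^2\approx G(\phi),\label{fin}
\end{align}
the first relation being Jensen's inequality.

For $\phi\in\cN_\psi$ we have $\phi^\circ=\phi$ and $\sum_je_j(\phi)^2\le\tau\|\phi^\circ\|^2$. This is where (\ref{thr}) is used. Extend the map $\phi\mapsto(e_j(\phi))_{j\le J}$ from $\cN_\psi$ to its closure in $\cH$, and by zero on the orthogonal complement. We obtain a linear map $T:\cH\to\mathbb{R}^J$ with $\|T\|^2\le\tau$. By (\ref{rep}), $T\phi^\circ=(t_j(\phi))_{j\le J}$ for some $t_j\in L_0$, and $e_j-t_j$ vanishes on $\cN_\psi$.

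The space $\cN_\psi$ is exactly the annihilator in $L^\infty(d\theta)$ of the subspace
\[
\Big\{\int a(y)p(\,\cdot\,|y)f(y)\,dy:\ a\text{ bounded}\Big\}\subset L^1(d\theta).
\]
By the Hahn--Banach theorem, $e_j-t_j$ lies in the closure of this subspace. So there are bounded $a_j$ with $E[a_jK\phi]\approx e_j(\phi)-t_j(\phi)$. Taking $\phi=1$ shows that $Ea_j\approx0$. For
\[
\Gamma^*(\theta,y)=-f(y)\sum_ja_j(y)\{e_j(\theta)+t_j(\theta)\},
\]
it follows that
\[
\Lambda_{\Gamma^*}(\phi)=\sum_j\left\{2E[a_jK\phi]\,(e_j+t_j)(\phi)-(Ea_j)\,(e_j+t_j)(\phi^2)\right\}\approx2\sum_je_j(\phi)^2-2|T\phi^\circ|^2 .
\]
The function $\gamma^*=(\Gamma^*/f-\bar p)/p$ is integrable under the joint law and has $E[\gamma^*|y]=0$. Let $\gamma$ be a truncation of $\gamma^*$ at a high level. Then $\Gamma$ is close to $\Gamma^*$ in $L^1$, and $|\Lambda_\Gamma-\Lambda_{\Gamma^*}|\le3\|\Gamma-\Gamma^*\|_1$ on $\Phi$. With (\ref{fin}), this gives
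\begin{align}
\Lambda_\Gamma(\phi)\approx2G(\phi)-2|T\phi^\circ|^2.\label{s3}
\end{align}

\medskip\noindent{\it Step 4: the choice of $\cP$ and $\rho_l$.}
We claim that these can be chosen so that
\begin{align}
\sum_lE\big[\{K(\phi\rho_l^\psi)\}^2\big]\approx\tau\{g_1(\phi)-g_\cP(\phi)\}-|T\phi^\circ|^2.\label{s4}
\end{align}
If $\tau=0$, then $T=0$, and we take $L=0$ and any $\cP$.

Otherwise, let $\Pi$ be the conditional expectation given $y$ and the cell containing $\theta$. It is an orthogonal projection on $\cH$, and $\|\Pi\phi^\circ\|^2=g_1(\phi)-g_\cP(\phi)$. Along refining partitions that generate the Borel sets, $\Pi$ converges strongly to the identity. Since $T$ has finite rank, $\|T-T\Pi\|\to0$. Fix a partition for which this norm is small. With $T_1=(\tau-T^*T)^{1/2}$, the right-hand side of (\ref{s4}) is close to
\[
\tau\|\Pi\phi^\circ\|^2-|T\Pi\phi^\circ|^2=\|T_1\Pi\phi^\circ\|^2 .
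\]

The set $\{\Pi\phi^\circ:\phi\in\Phi\}$ is compact in $\cH$. Indeed, $\Phi$ is weak-$*$ sequentially compact, and on a cell $F$ we have $\Pi\phi^\circ=K(\phi1_F)/K(1_F)-K\phi$, which converges pointwise and boundedly along weak-$*$ convergent sequences. Parseval's series therefore converges uniformly. For an orthonormal basis $(u_l)$ of $\cH$ and large $L$,
\[
\|T_1\Pi\phi^\circ\|^2\approx\sum_{l\le L}\langle\phi^\circ,\Pi T_1u_l\rangle^2=\sum_{l\le L}r_l(\phi)^2,
\]
where $r_l\in L_0$ by (\ref{rep}).

The function $\rho_l^*=r_l(\theta)/p(\theta|y)$ satisfies $K\rho_l^*=0$ and $K(\phi\rho_l^*)=r_l(\phi)$ for every $y$. Let $\rho_l$ be its truncation. As the truncation level grows, $K|\rho_l-\rho_l^*|$ tends to zero pointwise in $y$ and is bounded by $\|r_l\|_1$. This proves (\ref{s4}).

Substituting (\ref{s3}) and (\ref{s4}) in (\ref{lim}), we conclude that for each $\psi$ and $\varepsilon>0$ there is a scheme with
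\begin{align}
\sup_\Phi|\mathcal B_\psi(\phi)|<\varepsilon,\qquad\sup_\Phi\{\mathcal R_\psi(\phi)-G(\phi)-\tau g_1(\phi)\}<\varepsilon.\label{eps}
\end{align}

\medskip\noindent{\it Step 5: patching.}
By continuity, a scheme satisfying (\ref{eps}) at one point satisfies it on a neighbourhood. Let $C_n$ be increasing compact sets whose interiors cover $\Psi$. Cover $C_n$ by finitely many such neighbourhoods with $\varepsilon=1/n$. Mix the corresponding schemes by a continuous partition of unity subordinate to these neighbourhoods and to $\Psi\setminus C_n$, using any scheme for the last set. By Step 2, the mixture satisfies (\ref{eps}) throughout $C_n$.

Choose $m_1<m_2<\cdots$ so that, for $m\ge m_n$, the densities in the $n$th mixture are positive, and $m\Bias(\phi)$ and $mE(Q\phi-K\phi)^2$ are within $1/n$ of their limits on $C_n\times\Phi$. Use the $n$th mixture when $m_n\le m<m_{n+1}$, and the scheme with $\gamma=0$ and $L=0$ when $m<m_1$. The resulting sequence is universal.

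Finally, $MSE(\phi)=g_1(\phi)+E(Q\phi-K\phi)^2$ and $\mathcal R_\psi\ge G$. Together with (\ref{eps}), this proves Part (ii) and consistency. Part (iii) holds by Step 1. \qed

\subsection{Proof of Corollary \ref{c1}}

(i) In the normal case, $K\phi=0$ says that the convolution of $\phi\pi_\psi\in L^1$ with a normal density vanishes. Taking Fourier transforms gives $\phi=0$. In the Poisson case, it says that the Laplace transform of $\phi\pi_\psi$ and all its derivatives vanish at $n$, so again $\phi=0$. Thus $\lambda\equiv0$, and the sufficiency part of Theorem \ref{th2} applies.

(ii) The binomial family is complete, so A2 holds. The space $\cN_\psi$ consists of the bounded $\phi$ with $\int\phi(\theta)\theta^j\pi_\psi\,d\theta=0$ for $0\le j\le n$. For such $\phi$,
\[
f_\psi(y)\nabla K\phi(y)=\int\phi(\theta)\binom ny\theta^y(1-\theta)^{n-y}\,\nabla\pi_\psi(\theta)\,d\theta .
\]
The prior has finite Fisher information, so $\lambda<\infty$ by the Cauchy--Schwarz inequality. If $\lambda=0$, summation over $y$ gives $\int\phi\nabla\pi_\psi=0$ on $\cN_\psi$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. The components of $\nabla\log\pi_\psi$ would thus be polynomials. They are unbounded on $(0,1)$ in both families, so $\lambda>0$.

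(iii) Here $y$ is constant, A2 is trivial, and $\cN_\psi$ consists of the bounded targets with mean zero. Since $\nabla K\phi=E[\phi\nabla\log\pi_\psi]$, the index $\lambda$ is the largest eigenvalue of $I^{-1}I_\pi$, where $I_\pi$ is the Fisher information of the prior. We have
\[
I_\pi={\rm diag}\left(\frac1A,\frac1{2A^2}\right),\qquad I={\rm diag}\left(\frac1{A+D},\frac1{2(A+D)^2}\right),
\]
which gives the result. \qed

\subsection{Proof of Theorem \ref{th3}}

We write $O_*(m^{-a})$ for a random variable whose $L^r$ norm is $O(m^{-a})$ for every finite $r$, with the uniformity stated in the theorem. Let $\eta=\hat\mu-\mu$ and $\Delta=\hat A-A$. Quantities without hats are evaluated at the true parameter. We first record the moments of the REML fit given $y_i$.

\begin{lem}\label{l2}
Both $\eta$ and $\Delta$ are $O_*(m^{-1/2})$, and $Ee^{c|\eta|}=O(1)$ for every $c$. Up to $O_*(m^{-3/2})$,
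\begin{gather*}
E[\eta|z]=\alpha\sqrt s\,z,\qquad E[\eta^2|z]=\alpha s,\qquad E[\eta\Delta|z]=0,\\
E[\Delta|z]=\tfrac12\nu sH_2(z),\qquad E[\Delta^2|z]=\nu s^2 .
\end{gather*}
\end{lem}

\begin{proof}
Here $y=(y_1,\ldots,y_m)'$, and dots denote derivatives in a trial value $a\ge0$ of the model variance. Choose an $m\times(m-p)$ matrix $W$ with orthonormal columns such that $W'X=0$ and $W'{\rm diag}(D_l)W={\rm diag}(d_j)$. The $d_j$ lie between $\min D_l$ and $\max D_l$, and the variables $\xi_j=(W'y)_j/\sqrt{A+d_j}$ are independent and standard normal. The REML score at $a$ is a positive multiple of $A-a+R(a)$, where
\[
R(a)=\sum_jw_j(a)(A+d_j)(\xi_j^2-1),\qquad w_j(a)=\frac{(a+d_j)^{-2}}{\sum_l(a+d_l)^{-2}} .
\]
The error of the generalized least squares estimator of $\mu$ at $a$ is
\[
\eta(a)=v(a)'(y-X\beta),\qquad v(a)=V(a)^{-1}X\{X'V(a)^{-1}X\}^{-1}x_i .
\]
Both $w_j$ and $v$ depend on $a$ only through the ratios $(1+a)/(a+d_l)$ and $(1+a)/(a+D_l)$. These are bounded above and below, and their derivatives are $O((1+a)^{-2})$. By R2, $w_j=O(m^{-1})$ and $|v|=O(m^{-1/2})$, and the first three derivatives satisfy the same bounds with an extra factor $(1+a)^{-2}$.

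Use $\sup_a|u(a)|\le|u(0)|+\int_0^\infty|\dot u|$ and Minkowski's inequality. They show that the suprema over $a$ of $|R|$, $|\eta|$ and the absolute values of their first two derivatives are $O_*(m^{-1/2})$. Since $\eta(a)$ is Gaussian, the $L^r$ norm of $\sup_a|\eta(a)|$ is at most a constant times $\sqrt{r/m}$, which gives the exponential moments.

If $\hat A_{RE}>0$, then $\hat A_{RE}-A=R(\hat A_{RE})$. If $\hat A_{RE}=0$, then $A\le-R(0)$. In both cases $|\hat A_{RE}-A|\le\sup|R|$. Hence $\Delta=O_*(m^{-1/2})$, and $\Pr(\hat A_{RE}\le m^{-1})$ decays faster than any power of $m$. Writing $R=R(A)$ and $\dot R=\dot R(A)$, we obtain
\begin{align}
\Delta=R+R\dot R+O_*(m^{-3/2}),\qquad\eta=\eta(A)+\dot\eta(A)R+O_*(m^{-3/2}).\label{exp}
\end{align}
Let $P=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}=W{\rm diag}\{(A+d_j)^{-1}\}W'$. Then
\[
ER^2=\frac{2}{\tr P^2},\qquad E[R\dot R]=\frac{2}{\tr P^2}\sum_j\dot w_j(A)=0 .
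\]

Put $u=V^{-1/2}(y-X\beta)$, so that $z=u_i$. Each of $R$ and $\dot R$ is a centred quadratic form $u'Mu-\tr M$, with $M$ of operator norm $O(m^{-1})$. Such a form is the sum of a centred quadratic form in the other coordinates and
\[
2z\sum_{l\ne i}M_{il}u_l+M_{ii}H_2(z).
\]
Consequently, $E[R^2|z]=ER^2+O_*(m^{-2})$ and $E[R\dot R|z]=O_*(m^{-2})$. For any vector $\ell$ with $|\ell|=O(m^{-1/2})$, it also follows that $E[(\ell'u)R|z]=O_*(m^{-3/2})$.

For $R$ itself, $M=V^{1/2}P^2V^{1/2}/\tr P^2$ and $E[R|z]=M_{ii}H_2(z)$. The $i$th column of $P$ is $\{{\bf e}_i-v(A)\}/s$, where ${\bf e}_i$ is the $i$th unit vector, and $v_i(A)=\alpha=O(m^{-1})$. Thus $(P^2)_{ii}=s^{-2}+O(m^{-1})$ and $\tr P^2=\tr V^{-2}+O(1)$. This gives $M_{ii}=\nu s/2+O(m^{-2})$ and $ER^2=\nu s^2+O(m^{-2})$. Finally, $\eta(A)$ is normal with variance $\alpha s$ and has covariance $\alpha\sqrt s$ with $z$. The lemma now follows from (\ref{exp}).
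\end{proof}

Regard $F=K\phi$ as a function of $z$, and define the operators
\[
\cD=k\frac{d}{dz},\qquad\cL=z\cD+\tfrac12\cD^2 .
\]
The operator $\cD$ is $B_i\sqrt s$ times differentiation in the posterior mean, and $kg_{1i}=sB_i^2$. Hence $k^{j/2}K\{\phi H_j(\epsilon)\}=\cD^jF$, and
\[
K(\phi\gamma)=\sum_{j=1}^4c_j\cD^jF .
\]
Differentiation of a normal density in its variance is half of the second derivative in its mean. Also, $\theta^B$ and $g_{1i}$ are affine in $B_i$, with $\partial_AB_i=-B_i/s$ and $\partial_A^2B_i=2B_i/s^2$. With $y_i$ held fixed, we therefore have
\begin{align}
\partial_\mu K\phi&=s^{-1/2}\cD F,&\partial_\mu^2K\phi&=s^{-1}\cD^2F,\notag\\
\partial_AK\phi&=s^{-1}\cL F,&\partial_A^2K\phi&=s^{-2}\left(z^2\cD^2+z\cD^3+\tfrac14\cD^4-2\cL\right)F.\label{der}
\end{align}

We next bound the remainders. For all data, $q_i\le3p_{\hat\mu,\hat A}$ and $g_{1i}(\hat A)\le D_i$. Thus $|Q_i\phi|$ and $|K_{\hat\mu,\hat A}\phi|$ are at most a constant times $\exp\{\kappa(|y_i|+|\hat\mu|)\}$, which is $O_*(1)$. By Lemma \ref{l2}, the complement of the event $\{|\eta|\le1,\ |\Delta|\le A/2\}$ contributes less than any power of $m^{-1}$.

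On this event, $m|\hat\gamma|$ is bounded by a fixed polynomial in $|z|$ and $|\hat\epsilon|$. Moreover, $|\hat\gamma^c-\hat\gamma|\le2\hat\gamma^2$ and $K_{\hat\mu,\hat A}\hat\gamma=0$. It follows that
\[
Q_i\phi=K_{\hat\mu,\hat A}\phi+K_{\hat\mu,\hat A}(\phi\hat\gamma)+O_*(m^{-2}).
\]
In the same neighbourhood of $(\mu,A)$, the parameter derivatives of $K\phi$ and of $mK(\phi\gamma)$ up to order three are bounded by $ce^{c|z|}$ for a constant $c$. This holds uniformly in $\phi$, because the derivatives fall on the normal density and on $\gamma$. Taylor expansion, Lemma \ref{l2} and (\ref{der}) now give
\begin{align}
E[Q_i\phi-F|z]&=\Big(\mathcal C+\sum_jc_j\cD^j\Big)F+O_*(m^{-3/2}),\label{m1}\\
E(Q_i\phi-F)^2&=\alpha E(\cD F)^2+\nu E(\cL F)^2+O(m^{-3/2}),\label{m2}
\end{align}
where $\mathcal CF$ is the conditional bias of the EBP:
\begin{align*}
\mathcal C&=\alpha\cL+\tfrac12\nu\left\{(z^2-3)\cL+z^2\cD^2+z\cD^3+\tfrac14\cD^4\right\}\\
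&=\alpha\left(z\cD+\tfrac12\cD^2\right)+\nu\left\{\tfrac12H_3(z)\cD+\tfrac34H_2(z)\cD^2+\tfrac12z\cD^3+\tfrac18\cD^4\right\}.
\end{align*}
Equation (\ref{m2}) also holds with the EBP in place of $Q_i\phi$. The MSE of either predictor is $g_1(\phi)$ plus its mean squared distance from $F$, so Part (ii) follows.

Under the standard normal law of $z$, integration by parts gives the adjoints
\[
\cD^*=kz-\cD,\qquad\cL^*=\left(k+\tfrac12k^2\right)H_2(z)-(1+k)z\cD+\tfrac12\cD^2 .
\]
It applies here because $F$ and its derivatives grow at most exponentially. Using $\cD(zu)=ku+z\cD u$, we find $\cD^*\cD=kz\cD-\cD^2$ and
\begin{align*}
\cL^*\cL={}&\left\{\left(k+\tfrac12k^2\right)H_3(z)+kz\right\}\cD+\left\{\left(\tfrac14k^2-\tfrac12k-1\right)H_2(z)-1\right\}\cD^2\\
&-\tfrac12kz\cD^3+\tfrac14\cD^4 .
\end{align*}
Comparison with (\ref{cj}) gives the identity for which the $c_j$ were chosen:
\[
\mathcal C+\sum_jc_j\cD^j=-\cA,\qquad\text{where}\quad\cA=\alpha\cD^*\cD+\nu\cL^*\cL .
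\]
Since $\cD1=\cL1=0$, we have $E[\cA F]=0$. With (\ref{m1}), this proves Part (iii).

Part (iii), applied to $\phi^2$ with $2\kappa$ in place of $\kappa$, shows that the first term in (\ref{bias}) is $O(m^{-3/2})$. For the second term, the right-hand side of (\ref{m2}) equals $E[F\cA F]+O(m^{-3/2})$, and so
\begin{align*}
E[Q_i\phi\,(Q_i\phi-F)]&=E[F(Q_i\phi-F)]+E(Q_i\phi-F)^2\\
&=-E[F\cA F]+E[F\cA F]+O(m^{-3/2}).
\end{align*}
This proves Part (i). Part (iv) holds because $\hat A>0$ and $q_i$ is positive on the whole line. \qed

\end{document}
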